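\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\smallskip\noindent$\diamond$ \emph{#1.}}

\title{Surges and drains of fractional Brownian motion queues: sharp remainders for conditional sojourns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Let $Q$ be the stationary workload of a queue fed by fractional Brownian motion with Hurst index $H\in(0,1)$. D\c{e}bicki, Hashorva and Liu studied the probability of a sojourn of $Q$ above $(1+a)u$ in one time window, given a sojourn above $u$ in another. For fixed $a>-1$, $a\ne0$, and disjoint windows whose lengths and distance are of order $v=o(u)$, we prove that this probability misses its trivial upper bound by the relative error
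\[
\exp\left(-(J+o(1))\frac{u^2}{2v^{2H}}\right),\qquad u\to\infty,
\]
with $J\in(0,\infty)$. On their time scale, this shows that the exponent $u^{4-4H}$ in their error estimate cannot be improved. We compute $J$ for $H\ge1/2$. For $H>1/2$ and $a>0$ this requires the explicit solution of an obstacle problem, which shows that a rapid surge of $Q$ costs strictly more than the reverse drain. For $H<1/2$ we reduce $J$ to an energy of two intervals when $a$ is below an explicit positive bound. We also derive, for $H<1/2$, the exact asymptotics of surges and drains between two instants. At a fixed lag they are asymptotically equally likely if $H<1/4$, and not if $1/4\le H<1/2$.

\smallskip
\noindent{\bf Key Words:} sojourn time; fractional Brownian motion; stationary queue; large deviations; obstacle problem; exact asymptotics.

\section{Introduction}
Fractional Brownian motion (fBm) is a standard model for correlated input to a fluid queue; see \cite{Nor94,Man07}. Let $B(t),t\in\R$ be a centered continuous Gaussian process with $B(0)=0$ and $\Var(B(t)-B(s))=|t-s|^{2H}$, where $H\in(0,1)$. Given a service rate $c>0$, put $X(t)=B(t)-ct$. The stationary workload is
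\begin{equation}\label{Q}
Q(t)=\sup_{s\le t}(X(t)-X(s)).
\end{equation}
The tail asymptotics of $Q(0)$ were found in \cite{HP99}. Extremes of $Q$ over deterministic and random intervals are treated in \cite{Pit01,DK14,DKKM}, and the local shape of $Q$ around a high exceedance in \cite{AG09}. For two instants, \cite{DEM09} gives the logarithmic asymptotics of $\pk{Q(0)>pu,Q(Tu)>qu}$ and observes that, for small $T$, one of the two events essentially implies the other.

Our starting point is the large fluctuation regime of D\c{e}bicki, Hashorva and Liu \cite{DHL}. For $a>-1$, $a\neq0$, consider the events
\[
\mathcal E_1=\Big\{\frac1{v(u)}\int_0^{T_1(u)}\I(Q(t)>u)dt>x\Big\},\quad
\mathcal E_2=\Big\{\frac1{v(u)}\int_{T_2(u)}^{T_3(u)}\I(Q(t)>(1+a)u)dt>y\Big\}
\]
and let $\mathscr P(u)=\pk{\mathcal E_2\mid\mathcal E_1}$. In \cite{DHL} both $v$ and the $T_i$ are of order $u^{(2H-1)/H}$. For $a<0$, Theorem 3.3 there states that $\mathscr P(u)\to1$, and its proof bounds $1-\mathscr P(u)$ by $C_1\exp(-C_2u^{4-4H})$. For $a>0$ it gives upper and lower asymptotic bounds that differ by a constant factor. The authors relate the lack of symmetry in the sign of $a$ to the irreversibility of $Q$ in time.

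We ask how accurate these approximations can be made. Clearly $\mathscr P\le\mathscr P^*$, where $\mathscr P^*=1$ for $a<0$ and $\mathscr P^*=\pk{\mathcal E_2}/\pk{\mathcal E_1}$ for $a>0$. The relative error is
\begin{equation}\label{R}
R(u)=1-\frac{\mathscr P(u)}{\mathscr P^*(u)}=
\begin{cases}\pk{\mathcal E_2^c\mid\mathcal E_1},&a<0,\\ \pk{\mathcal E_1^c\mid\mathcal E_2},&a>0.\end{cases}
\end{equation}
In the first case the buffer must \emph{drain} by an amount proportional to $u$, and in the second it must \emph{surge} by such an amount. The probability of a surge or a drain is far smaller than that of the joint exceedances in \cite{DEM09,DHL}, so it cannot be read off from their asymptotics. We obtain the following results.
\begin{enumerate}[(i)]
\item For disjoint windows on any scale $v=o(u)$, Theorem \ref{T1} identifies the limit of $v^{2H}u^{-2}\ln R(u)$. The limit is explicit for $H\ge1/2$. For $H<1/2$ it is given by an energy of two intervals, unless $a$ exceeds an explicit positive bound. Beyond that bound we have only a variational formula and estimates.
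\item For $H>1/2$, a surge costs strictly more than the reverse drain. As the relative size of the surge grows, the variance that governs it decreases from $\Var B(T)$ to the variance of $B(T)$ given the whole past (Proposition \ref{P2}, Corollary \ref{C1}).
\item For $H<1/2$, Theorem \ref{T2} gives the exact asymptotics of a surge and a drain between two instants at lag $T=o(u)$. They are equivalent if and only if $u^{4H-1}T^{3-6H}\to0$. The critical index is $H=1/4$ for a fixed lag, and $H=3/8$ on the scale of \cite{DHL}.
\end{enumerate}
Result (ii) concerns an infinite intersection of half-spaces, since a low workload restricts the entire past of the input. Problems of this type were studied for busy periods in \cite{Nor99,MMNU}. Ours can be solved in closed form, using a kernel familiar from the prediction of fBm \cite{GN96}. The duality between minimal norms and minimal energies used for $H<1/2$ appears, for a single set, in \cite{AMS14}.

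The direction of time matters here. The process \eqref{Q} solves the queueing recursion \cite[(1)]{DHL}, whereas the representation \cite[(2)]{DHL} describes its time reversal. Probabilities involving a single window are the same for both.

\emph{Structure of the paper}: Section \ref{s.pre} contains large deviation bounds on sublinear time scales and the solution of the obstacle problem. The main results are stated in Section \ref{s.main} and all proofs are given in Section \ref{s.proofs}. The Appendix contains a uniform version of a theorem of Piterbarg.

\section{Preliminary results}\label{s.pre}
Let $\HH$ be the Cameron--Martin space of $B$, with norm $\|\cdot\|$. Put
\[
\kappa=H-\frac12,\qquad \sigma_H^2=\frac{\Gamma(3/2-H)}{\Gamma(H+1/2)\Gamma(2-2H)}.
\]
For $H>1/2$, $\sigma_H^2=\Var(B(1)\mid B(s),s\le0)$; see \cite{GN96}. We use the following standard facts \cite{Man07,Pic11}.
\begin{enumerate}[{\bf H1}:]
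\item For a finite signed measure $\mu$ with compact support, $f_\mu=\Cov(B(\cdot),\int Bd\mu)$ belongs to $\HH$ and $\langle f,f_\mu\rangle=\int fd\mu$. Thus $|f(t)-f(s)|\le\|f\||t-s|^H$. As the $f_\mu$ are dense, every $f\in\HH$ is $o(|t|^H)$ at infinity.
\item For $L>0$, the function $t\mapsto f(s+Lt)-f(s)$ has norm $L^H\|f\|$. Smooth compactly supported functions that vanish at $0$ belong to $\HH$.
\item For $H>1/2$, let $k_t(s)=(t-s)_+^\kappa-(-s)_+^\kappa$ and $c_H^2=2H\sigma_H^2$. The formula $f(t)=c_H\int k_t(s)\phi(s)ds$ defines an isometry $\phi\mapsto f$ of $L^2(\R)$ onto $\HH$.
\item For $H<1/2$, $\|f\|^2$ is a constant multiple of $\iint(f(t)-f(s))^2|t-s|^{-2-2H}dsdt$, and $\HH$ consists of the continuous $f$ with $f(0)=0$ for which this is finite.
\end{enumerate}

The workload generated by an initial content $z\ge0$ and a net input $f$ with $f(0)=0$ is
\[
\mathcal S(z,f)(t)=\max\Big(z+f(t),\max_{0\le s\le t}(f(t)-f(s))\Big),\qquad t\ge0.
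\]
The map $\mathcal S$ is continuous and positively homogeneous. If $q=\mathcal S(z,f)$, then $q-f$ is nondecreasing, and it is constant on intervals where $q>0$. We call $(z,f)$ \emph{admissible} if $f\in\HH$ and $z+f\ge0$ on $(-\infty,0]$. For $S>0$ and $G\subset C[0,S]$ let
\[
\mathcal I(G)=\inf\{\|f\|^2:\ (z,f)\text{ admissible},\ \mathcal S(z,f)|_{[0,S]}\in G\}.
\]
Thus the initial content carries no cost, but it must be at least what the past input has left in the buffer.

\begin{prop}\label{P1}
Let $0<v(u)=o(u)$, $\ve=v^H/u$ and $q_u(t)=Q(vt)/u$, $t\in[0,S]$. Let $G_u\subset C[0,S]$ be Borel sets.
\begin{enumerate}[(i)]
\item Suppose that $\min q\le1$ for all $q\in G_u$ and all $u$. If $\overline G$ is the set of limits of sequences $q_n\in G_{u_n}$ with $u_n\to\infty$, then
$\limsup_{u\to\infty}\ve^2\ln\pk{q_u\in G_u}\le-\mathcal I(\overline G)/2$.
\item If $G^\circ$ is the set of paths having a neighbourhood that lies in $G_u$ for all large $u$, then
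$\liminf_{u\to\infty}\ve^2\ln\pk{q_u\in G_u}\ge-\mathcal I(G^\circ)/2$.
\end{enumerate}
\end{prop}

For $H>1/2$, the cheapest $f$ with $f(1)=a>0$ is a multiple of $\Cov(B(\cdot),B(1))$. It tends to $-\infty$ at $-\infty$, so it is not admissible for any $z$. This leads to the obstacle problem
\begin{equation}\label{K}
K_H(a)=\min\{\|f\|^2:\ f\in\HH,\ f\ge-1\text{ on }(-\infty,0],\ f(1)\ge a\}.
\end{equation}

\begin{prop}\label{P2}
Let $H>1/2$, $a>0$ and $p(r)=\kappa\int_0^rs^\kappa(1+s)^{\kappa-1}ds$. The equation
\begin{equation}\label{root}
1+a=\frac{(1+r)^{2\kappa}}{p(r)}-\Big(1+\frac1r\Big)^{\kappa}
\end{equation}
has a unique root $r>0$, and
\begin{equation}\label{Kval}
K_H(a)=\frac1{\sigma_H^2}\left(\frac{(1+a)^2}{(1+r)^{2H-1}}-\frac1{r^{2H-1}}\right).
\end{equation}
The minimizer in \eqref{K} is unique. It equals $-1$ on $(-\infty,-r]$, is strictly increasing on $[-r,\infty)$, and equals $a$ at $1$. As $a$ runs through $(0,\infty)$, the ratio $K_H(a)/a^2$ increases strictly from $1$ to $\sigma_H^{-2}$.
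\end{prop}

\section{Main results}\label{s.main}
We impose the following assumption on the windows.

\smallskip\noindent
{\bf (T)} $0<v(u)=o(u)$ and $T_i(u)/v(u)\to\TT_i\in(0,\infty)$ for $i=1,2,3$, where $0\le x<\TT_1<\TT_2$ and $0\le y<\TT_3-\TT_2$.

\smallskip\noindent
Compared with \cite{DHL}, the scale $v$ is arbitrary, but the windows are required to be disjoint. Put
\[
(\ell_1,\ell_2)=\begin{cases}(x,\ \TT_3-\TT_2-y),&a<0,\\ (\TT_1-x,\ y),&a>0,\end{cases}
\qquad I_1=[0,\ell_1],\quad I_2=[\TT_3-\ell_2,\TT_3].
\]
The distance between $I_1$ and $I_2$ is $L=\TT_3-\ell_1-\ell_2>0$. Their energy is
\begin{equation}\label{V}
V=\min_{\mu,\nu}\Var\Big(\int Bd\nu-\int Bd\mu\Big)\in(0,L^{2H}],
\end{equation}
where $\mu$ and $\nu$ are probability measures on $I_1$ and $I_2$, respectively. (Positivity follows from {\bf H1} and {\bf H2}.)

Fix $S>\TT_3$. Let $G_a$ be the set of $q\in C[0,S]$ for which there are nonempty compact sets $E\subset[0,\TT_1]$ and $F\subset[\TT_2,\TT_3]$ with
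\begin{equation}\label{Ga}
|E|\ge\ell_1,\quad |F|\ge\ell_2,\quad a(q-1)\le0\text{ on }E,\quad a(q-1-a)\ge0\text{ on }F.
\end{equation}

\begin{theo}\label{T1}
If {\bf (T)} holds and $a>-1$, $a\ne0$, then
\[
\lim_{u\to\infty}\frac{v(u)^{2H}}{u^2}\ln R(u)=-\frac J2,\qquad J=\mathcal I(G_a)\in(0,\infty).
\]
Moreover:
\begin{enumerate}[(i)]
\item If $H=1/2$, or if $H>1/2$ and $a<0$, then $J=a^2L^{-2H}$.
\item If $H>1/2$ and $a>0$, then $J=K_H(a)L^{-2H}>a^2L^{-2H}$.
\item If $H<1/2$ and $a<0$, then $J=a^2/V$.
\item If $H<1/2$ and $a>0$, then
\[
\min\big(a^2/V,\ (1+a)^2\TT_3^{-2H}\big)\le J\le a^2/V.
\]
In particular, $J=a^2/V$ for $a\le\sqrt V/(\TT_3^H-\sqrt V)$. On the other hand, $\limsup_{a\to\infty}J/a^2<1/V$.
\end{enumerate}
\end{theo}

Below, $t^*=H/(c(1-H))$ and $A=(t^*)^{-H}/(1-H)$, as in \cite{DHL}.

\begin{remark}
(i) The scale in \cite{DHL} is $v(u)=2^{1/(2H)}t^*A^{-1/H}u^{(2H-1)/H}$. For it, Theorem \ref{T1} reads
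\[
\ln R(u)\sim-\tfrac14A^4(1-H)^2J\,u^{4-4H}.
\]
For $a<0$ this shows that the exponent $4-4H$ in \cite{DHL} is optimal, and it identifies the supremum of the valid constants $C_2$. For $a>0$, the upper bound in \cite[Thm 3.3(ii)]{DHL} is derived there as the asymptotics of $\mathscr P^*$. So, for disjoint windows, that bound is attained.

(ii) The value $a^2/V$ in part (iv) comes from paths that never empty the buffer. For large $a$ it is cheaper to keep the buffer empty on $I_1$.
\end{remark}

Next we compare a surge with its time reversal. For $a>0$ and $T=T(u)>0$ let
\[
U(u)=\pk{Q(0)\le u,\ Q(T)>(1+a)u},\qquad D(u)=\pk{Q(0)>(1+a)u,\ Q(T)\le u}.
\]
By stationarity,
\[
U-D=\pk{Q(0)>(1+a)u,\ Q(T)>u}-\pk{Q(0)>u,\ Q(T)>(1+a)u},
\]
which is the asymmetry pointed out in \cite{DHL}. For $H=1/2$ it vanishes, because stationary reflected Brownian motion is reversible.

Let $\mathcal H_{2H}=\lim_{S\to\infty}S^{-1}\mathbb E\sup_{t\in[0,S]}e^{\sqrt2B(t)-t^{2H}}$ be the Pickands constant, and let $\Psi$ be the standard normal tail. With $\Sigma_s$ the covariance matrix of $(B(s),B(s+\delta))$, define
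\[
\Theta_\delta(b_0,b_1)=\frac12\inf_{s>0}\mathbf b_s^\top\Sigma_s^{-1}\mathbf b_s,\qquad \mathbf b_s=(b_0+cs,\ b_1+c(s+\delta))^\top.
\]

\begin{theo}\label{T2}
Let $a>0$ and $0<T(u)=o(u)$. Put $\delta=T/u$ and $m=1+a/2$. The following hold as $u\to\infty$.
\begin{enumerate}[(i)]
\item If $H>1/2$, then
\[
\ln U(u)\sim-\frac{K_H(a)u^2}{2T^{2H}},\qquad \ln D(u)\sim-\frac{a^2u^2}{2T^{2H}}.
\]
\item If $H<1/2$, then
\begin{equation}\label{exact}
U(u)\sim\Xi(u)\,e^{-u^{2-2H}\Theta_\delta(1,1+a)},\qquad D(u)\sim\Xi(u)\,e^{-u^{2-2H}\Theta_\delta(1+a,1)},
\end{equation}
where
\[
\Xi(u)=\frac{\mathcal H_{2H}}{a^2}\sqrt{\frac{1-H}{2\pi H}}\Big(\frac A{\sqrt2}\Big)^{1/H}m^{(1-2H)/H}\,\delta^{3H}u^{(1-H)(1-3H)/H}.
\]
Furthermore,
\begin{equation}\label{ratio}
\ln\frac{U(u)}{D(u)}=\left(\frac{4(1-2H)(1-H)c^3a^3}{3H^2A^4m^{4-4H}}+o(1)\right)u^{4H-1}T^{3-6H}+o(1).
\end{equation}
\end{enumerate}
\end{theo}

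\begin{remark}
For a fixed lag $T$, the ratio $U/D$ behaves as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$H$&$(0,1/4)$&$1/4$&$(1/4,1/2)$&$1/2$&$(1/2,1)$\\ \hline
$\lim U/D$&$1$&in $(1,\infty)$&$\infty$&$1$&$0$
\end{tabular}
\end{center}
For $H<1/2$ and $T$ of order $u^{(2H-1)/H}$, the leading term in \eqref{ratio} has order $u^{(8H-3)(1-H)/H}$. The first transition then occurs at $H=3/8$.
\end{remark}

\begin{cor}\label{C1}
If $H>1/2$, $0<T(u)=o(u)$ and $b>0$ is fixed, then
\[
\ln\pk{Q(T)>u\mid Q(0)\le b}\sim-\frac{u^2}{2\sigma_H^2T^{2H}},\qquad u\to\infty.
\]
\end{cor}

For a queue that is \emph{started} empty at time $0$, the corresponding exponent is $-u^2/(2T^{2H})$. \emph{Observing} a low workload in the stationary queue replaces $T^{2H}$ by the prediction variance $\sigma_H^2T^{2H}$, although only one number has been observed.

\section{Proofs}\label{s.proofs}

\subsection{Proof of Proposition \ref{P1}}
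Let $X_u(t)=X(vt)/u$. This process has the law of $\ve B(t)-(cv/u)t$, and $\ve\to0$, $v/u\to0$. By the generalized Schilder theorem \cite{DS89,Man07}, $X_u$ satisfies the large deviation principle in $C(\R)$, for locally uniform convergence, with speed $\ve^{-2}$ and good rate function $\|f\|^2/2$. Also
\[
q_u=\mathcal S(q_u(0),X_u),\qquad q_u(0)=\sup_{s\le0}(-X_u(s)).
\]

\step{Upper bound}
Consider the functions $f$ such that $z+f\ge0$ on $(-\infty,0]$ and $\mathcal S(z,f)\in G_u$ for some $z$ and some $u\ge n$. Let $F_n$ be the closure of this set. The upper limit in (i) is at most $-\inf_{F_n}\|f\|^2/2$. Since the rate function is good, these infima increase to the infimum over $\bigcap_nF_n$.

If $f\in\HH\cap\bigcap_nF_n$, there are triples $(z_n,f_n,u_n)$ as above with $f_n\to f$ and $u_n\to\infty$. The $z_n$ are bounded, because $z_n+\min_{[0,S]}f_n\le\min\mathcal S(z_n,f_n)\le1$. For any limit point $z$, the pair $(z,f)$ is admissible and $\mathcal S(z,f)\in\overline G$. This proves (i).

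\step{Lower bound}
For $f\in\HH$ and Borel sets $A_u$, the Cameron--Martin formula gives
\[
\pk{X_u\in A_u}=\mathbb E\big\{\I(X_u+f\in A_u)e^{-\xi/\ve-\|f\|^2/(2\ve^2)}\big\},
\]
where $\xi$ is centered normal with variance $\|f\|^2$. Restricting to the event that $\xi$ is below a large constant, we see that
\begin{equation}\label{CM}
\liminf\pk{X_u+f\in A_u}>0\quad\Longrightarrow\quad\liminf\ve^2\ln\pk{X_u\in A_u}\ge-\|f\|^2/2.
\end{equation}

Let $(z,f)$ be admissible with $\mathcal S(z,f)\in G^\circ$. Take a smooth $\chi\ge0$ supported in $[-3,-1]$ with $\chi(-2)=1$. By continuity there is $\lambda_n\in[0,z+f(-2n)]$ such that $f_n=f-\lambda_n\chi(\cdot/n)$ satisfies $\sup_{s\le0}(-f_n(s))=z$. We have $f_n=f$ on $[0,\infty)$, and $\|f_n-f\|=\lambda_nn^{-H}\|\chi\|\to0$ by {\bf H1} and {\bf H2}. We may therefore assume that $\sup_{s\le0}(-f(s))=z$.

The workload at time $0$ produced by $X_u+f$ is at most $z+Q(0)/u$. It is at least $-f(s)-X_u(s)$ for each fixed $s\le0$. Hence it converges to $z$ in probability, and the workload path converges in probability to $\mathcal S(z,f)$. Now \eqref{CM} gives (ii). \qed

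\subsection{Proof of Proposition \ref{P2}}
Fix $r>0$, put $\beta=(1+1/r)^\kappa$ and define
\[
\phi_r(s)=\big((1-s)_+^\kappa-\beta(-s)_+^\kappa\big)\I(s\ge-r).
\]
This function is positive on $(-r,1)$ and vanishes elsewhere. Let $g\in\HH$ correspond to $\phi_r$ by {\bf H3}. Then $g$ is constant on $(-\infty,-r]$ and
\[
g(t)-g(-r)=c_H\int_{-r}^t(t-s)^\kappa\phi_r(s)ds,\qquad t\ge-r.
\]
Since $\kappa>0$, the right side is strictly increasing. Differentiation in $r$ shows that
\[
2H\int_0^rs^\kappa(1+s)^\kappa ds=p(r)+(1+r)^\kappa r^{\kappa+1}.
\]
Consequently,
\[
g(0)-g(-r)=\frac{c_H}{2H}p(r),\qquad g(1)-g(-r)=\frac{c_H}{2H}\big((1+r)^{2\kappa}-\beta p(r)\big).
\]
So $f_r=2Hg/(c_Hp(r))$ equals $-1$ on $(-\infty,-r]$. The value $a(r):=f_r(1)$ is positive and satisfies \eqref{root}.

\step{Optimality of $f_r$}
For $\rho>0$, consider the probability density
\[
m_\rho(t)=\frac{\sin\pi\kappa}{\pi}\,\frac{\rho^\kappa t^{-\kappa}}{t+\rho},\qquad t>0.
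\]
The substitution $t=\rho w\xi/(\rho+w(1-\xi))$ and the beta integral give $\int_0^w(w-t)^{\kappa-1}m_\rho(t)dt=(\rho+w)^{\kappa-1}$. Integrating in $w$, we get
\begin{equation}\label{bal}
\int_0^w(w-t)^\kappa m_\rho(t)dt=(\rho+w)^\kappa-\rho^\kappa.
\end{equation}
The function
\[
\widetilde m(t)=\beta m_r(t)-m_{1+r}(t)=\frac{\sin\pi\kappa}{\pi}\,\frac{(1+r)^\kappa}{t^\kappa(t+r)(t+r+1)}
\]
is positive and has integral $\beta-1$. We claim that
\begin{equation}\label{cert}
\phi_r=k_1+\int_0^\infty k_{-r-t}\,\widetilde m(t)dt.
\end{equation}
The integral converges in $L^2(\R)$, since $\|k_{-r-t}\|_2\,\widetilde m(t)=O(t^{-3/2})$ at infinity. At a point $s$, the right side equals
\[
(1-s)_+^\kappa-\beta(-s)_+^\kappa+\int_0^\infty(-r-s-t)_+^\kappa\,\widetilde m(t)dt.
\]
For $s\ge-r$ this is $\phi_r(s)$. For $s<-r$ it is $(1+r)^\kappa-\beta r^\kappa=0$, by \eqref{bal} with $w=-r-s$. This proves \eqref{cert}.

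By {\bf H3} and \eqref{cert}, every $f\in\HH$ satisfies
\[
\langle f_r,f\rangle=\frac1{\sigma_H^2p(r)}\Big(f(1)+\int_0^\infty f(-r-t)\widetilde m(t)dt\Big).
\]
If $f$ is feasible in \eqref{K} with $a=a(r)$, it follows that
\[
\langle f_r,f\rangle\ge\frac{1+a-\beta}{\sigma_H^2p(r)}=\|f_r\|^2.
\]
Thus $f_r$ is the unique minimizer. By \eqref{root}, $1/p(r)=(1+a+\beta)(1+r)^{-2\kappa}$, and \eqref{Kval} follows.

\step{Dependence on $a$}
As $r\to0$ we have $p(r)\sim\kappa r^{\kappa+1}/(\kappa+1)$, so $a(r)\to\infty$. As $r\to\infty$ we have $p(r)\sim r^{2\kappa}/2$, so $a(r)\to0$. The minimizer determines $r$, hence $a(\cdot)$ is injective. Therefore \eqref{root} has exactly one root for each $a>0$.

The ratio $K_H(a)/a^2$ is the minimum of $\|f\|^2$ subject to $f(1)\ge1$ and $f\ge-1/a$ on $(-\infty,0]$. Its unique minimizer attains the value $-1/a$, so the ratio is strictly increasing. It is at least $1$ by {\bf H1}. It tends to $1$ as $a\to0$, because the functions that are constant near $-\infty$ are dense in $\HH$ by {\bf H3}. As $a\to\infty$, we have $r\to0$ and $r^{-2\kappa}=o(a^2)$, so \eqref{Kval} gives the limit $\sigma_H^{-2}$. \qed

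\subsection{Proof of Theorem \ref{T1}}
For a continuous $q$, a compact interval $\Delta$ and $0\le x<|\Delta|$, put
\[
\alpha(q,\Delta,x)=\inf\{w:\ |\{t\in\Delta:q(t)>w\}|\le x\}.
\]
The time spent above $w$ exceeds $x$ exactly when $\alpha>w$. The functional $\alpha$ is $1$-Lipschitz in $q$. Moving an endpoint of $\Delta$ by $h$ changes it by at most the modulus of continuity of $q$ at $h$. So $\alpha$ is jointly continuous in $q$ and $\Delta$.

\step{Existence of the limit}
Let $\alpha_1=\alpha(q,[0,\TT_1],x)$ and $\alpha_2=\alpha(q,[\TT_2,\TT_3],y)$. Then
\[
G_a=\{a(\alpha_1-1)\le0,\ a(\alpha_2-1-a)\ge0\}.
\]
Let $G_a'$ be the set defined by the corresponding strict inequalities. The event $\mathcal E_1\setminus\mathcal E_2$ (for $a<0$) or $\mathcal E_2\setminus\mathcal E_1$ (for $a>0$) has the form $\{q_u\in G_u\}$. Here $\min q\le1$ on $G_u$, $\overline G\subset G_a$ and $G^\circ\supset G'_a$. Also, Proposition \ref{P1}(ii) with $f=0$ and $z$ large gives $\ve^2\ln\pk{\mathcal E_i}\to0$. In view of \eqref{R} and Proposition \ref{P1}, it suffices to show that $\mathcal I(G_a')=\mathcal I(G_a)$.

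Take $\chi\in\HH$ vanishing on $(-\infty,\TT_1]$ and strictly increasing on $[\TT_1,\TT_3]$. Adding a positive multiple of $\chi$ to $f$ preserves admissibility and does not change $q=\mathcal S(z,f)$ on $[0,\TT_1]$. It does not decrease $q$ on $[\TT_2,\TT_3]$, and it strictly increases $q(t)$ there whenever $q(t)>0$. By compactness, it strictly increases $\alpha_2$ whenever $\alpha_2>0$.

Hence, if $\mathcal S(z,f)\in G_a$ and $\eta>0$, the pair $(z,f+\eta a\chi)$ satisfies the inequality for $\alpha_2$ strictly. Multiplying this pair by a suitable constant close to $1$ makes both inequalities strict. Letting $\eta\to0$ proves the claim.

In the rest of the proof, $(z,f)$ is admissible, $q=\mathcal S(z,f)\in G_a$, and $E,F$ are as in \eqref{Ga}. If $a<0$, the monotonicity of $q-f$ gives
\begin{equation}\label{drop}
f(t)-f(s)\le a,\qquad s\in E,\ t\in F.
\end{equation}

\step{Case $H\ge1/2$}
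Let $s=\max E$ and $t=\min F$. Then $0<t-s\le L$.

If $a<0$, then \eqref{drop} yields $\|f\|^2\ge a^2L^{-2H}$. Equality holds for
\[
f=aL^{-2H}\Cov\big(B(\cdot),B(\ell_1+L)-B(\ell_1)\big),\qquad z=1-f(\ell_1).
\]
This $f$ is nonincreasing because $H\ge1/2$. Hence the pair is admissible and $q=(z+f)_+\in G_a$.

If $a>0$, let $s'\in[s,t)$ be the last time before $t$ at which $q=1$. The buffer is nonempty on $[s',t]$, so $f(t)-f(s')\ge a$. By admissibility, $f(s')-f(w)\le q(s')=1$ for every $w\le s'$. Thus $w\mapsto f(s'+(t-s')w)-f(s')$ is feasible in \eqref{K}. By {\bf H2},
\[
\|f\|^2\ge K_H(a)L^{-2H},
\]
where we put $K_{1/2}(a)=a^2$. Equality holds for the pair determined by $z+f(w)=1+f_r((w-\ell_1)/L)$. For $H=1/2$, replace $f_r(w)$ by $a\min(w_+,1)$. In both cases $z+f$ is nonnegative and nondecreasing, so the pair is admissible and $q=z+f\in G_a$. This proves (i) and (ii).

\step{Case $H<1/2$, upper bound for $J$}
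Let $\mu,\nu$ attain \eqref{V}, and put $\psi=f_{\nu-\mu}/V$. Then $\|\psi\|^2=1/V$. The first order condition for the minimum is
\begin{equation}\label{foc}
\psi(t)-\psi(s)\ge1,\qquad s\in I_1,\ t\in I_2.
\end{equation}
So $\widetilde\psi=\min(1,(\psi-\max_{I_1}\psi)_+)$ equals $0$ on $I_1$ and $1$ on $I_2$. By {\bf H4}, $\|\widetilde\psi\|\le\|\psi\|$. The pair $(1,a\widetilde\psi)$ is admissible and produces $q=1+a\widetilde\psi\in G_a$. Hence $J\le a^2/V$.

\step{Case $H<1/2$, lower bound for $J$}
Define $\pi_1:I_1\to E$ and $\pi_2:I_2\to F$ by
\[
\pi_1(w)=\min\{s\in E:|E\cap[0,s]|\ge w\},\quad
\pi_2(w)=\max\{t\in F:|F\cap[t,\TT_3]|\ge\TT_3-w\}.
\]
Then $\pi_1(w)\ge w$, $\pi_2(w)\le w$ and $|\pi_i(w)-\pi_i(w')|\ge|w-w'|$. The variance in \eqref{V} equals
\[
\iint|t-s|^{2H}d\mu d\nu-\frac12\iint|t-s|^{2H}d\mu d\mu-\frac12\iint|t-s|^{2H}d\nu d\nu.
\]
It therefore does not increase when $\mu,\nu$ are replaced by their images under $\pi_1,\pi_2$. By {\bf H1}, it follows that $\|f\|^2\ge a^2/V$ whenever $a(f(t)-f(s))\ge a^2$ for all $s\in E$, $t\in F$.

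This condition holds for $a<0$ by \eqref{drop}, which proves (iii). For $a>0$ it holds if $q>0$ on $[0,\max F]$. Otherwise $f$ increases by at least $1+a$ between the last zero of $q$ before $\max F$ and $\max F$. Then $\|f\|^2\ge(1+a)^2\TT_3^{-2H}$. This gives the bounds in (iv).

\step{Case $H<1/2$, large $a$}
Here $\ell_1>0$. Let $V'$ be the minimum in \eqref{V} when $\mu$ is the point mass at $\ell_1$. Let $\nu$ attain it, and put $\psi=f_{\nu-\mu}/V'$. Then $\psi-\psi(\ell_1)\ge1$ on $I_2$, with equality at some point. For $t<\ell_1$,
\[
\frac{d\psi}{dt}=\frac H{V'}\Big(\int(s-t)^{2H-1}\nu(ds)-(\ell_1-t)^{2H-1}\Big)<0.
\]
Hence \eqref{foc} fails at $s=0$, so $V'>V$. The pair $(0,(1+a)\psi)$ is admissible. It produces a path with $q=0$ on $I_1$ and $q\ge1+a$ on $I_2$. Thus $J\le(1+a)^2/V'$, which completes the proof of (iv). \qed

\subsection{Proof of Theorem \ref{T2}}
For (i), repeat the proof of Theorem \ref{T1} for $H>1/2$ with $v=T$, $\alpha_1=q(0)$ and $\alpha_2=q(1)$. The windows are now points and $L=1$. For $D$, use $(1+a)u$ and $-a/(1+a)$ in place of $u$ and $a$.

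We turn to (ii). By self-similarity, we may take the levels to be $1$ and $1+a$, the lag to be $\delta$, and the net input to be $X(t)=B(t)/N-ct$, where $N=u^{1-H}$. Below, $\mathcal C$ denotes constants that do not depend on $u$.

\step{Removing the reflection}
Define $U',D'$ like $U,D$, but with $Q(0)+X(\delta)$ in place of $Q(\delta)$. These two variables differ only if the buffer empties in $[0,\delta]$. So on the symmetric difference of the corresponding events, $X$ has an increment of modulus at least $1+a$ within $[0,\delta]$. By the Borell--TIS inequality,
\[
|U-U'|+|D-D'|\le\exp\big(-(1+o(1))(1+a)^2N^2/(2\delta^{2H})\big).
\]
This is negligible, because the asymptotics of $U',D'$ found below have logarithm equivalent to $-a^2N^2/(2\delta^{2H})$.

Put $M=Q(0)+X(\delta)/2$ and $\Pi(h,d)=\pk{M>h\mid X(\delta)=d}$. The density of $X(\delta)$ is
\[
\varphi(d)=\frac N{\sqrt{2\pi}\delta^H}\exp\Big(-\frac{N^2(d+c\delta)^2}{2\delta^{2H}}\Big).
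\]
With upper signs for $U'$ and lower signs for $D'$, these probabilities equal
\begin{equation}\label{int}
\int_0^\infty\varphi(\pm(a+w))\Big[\Pi\big(m-\tfrac w2,\pm(a+w)\big)-\Pi\big(m+\tfrac w2,\pm(a+w)\big)\Big]dw.
\end{equation}

\step{Asymptotics of $\Pi$}
We have $M=\sup_{s\ge0}(Y(s)/N-c(s+\delta/2))$, where $Y(s)=B(\delta)/2-B(-s)$. The variance of $Y(s)$ and its covariance with $B(\delta)$ are
\[
W(s)=\frac{s^{2H}+(s+\delta)^{2H}}2-\frac{\delta^{2H}}4,\qquad k(s)=\frac{(s+\delta)^{2H}-s^{2H}}2.
\]
The process $\widetilde Y=Y-k\,B(\delta)/\delta^{2H}$ is independent of $B(\delta)$. It is also the residual of $-B(-s)$ after regression on $B(\delta)$. So its variance satisfies $\sigma^2(s)=W(s)-k(s)^2/\delta^{2H}\le s^{2H}$. We obtain
\[
\Pi(h,d)=\pk{\exists s\ge0:\widetilde Y(s)>Nb(s)},\qquad b(s)=h+c\Big(s+\frac\delta2\Big)-(d+c\delta)\frac{k(s)}{\delta^{2H}}.
\]

Let $(h,d)$ range over a small compact neighbourhood $\mathcal N$ of the two points $(m,\pm a)$. Since $H<1/2$, we have $0<k/\delta^{2H}\le1/2$, and hence $b(s)\ge1/2+cs$. On compact subsets of $(0,\infty)$, $k$ and its derivatives are $O(\delta)$. Therefore $b/\sigma\to(h+cs)/s^H$ there, together with all derivatives. The limit has a unique nondegenerate minimum $Ah^{1-H}$ at $s_0=t^*h$.

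Choose a compact interval $\Delta\subset(0,\infty)$ such that $(1/2+cs)/s^H\ge2Am^{1-H}$ outside $\Delta$. Put
\[
\gamma(h,d)=\min_{s\in\Delta}b(s)/\sigma(s).
\]
The expectation of $\sup_s|\widetilde Y(s)|/(1/2+cs)$ is bounded in $\delta$. By the Borell--TIS inequality, the contribution of $s\notin\Delta$ to $\Pi$ is $o(\Psi(N\gamma))$. On $\Delta$,
\[
\Var(\widetilde Y(s)-\widetilde Y(s'))=|s-s'|^{2H}+O(|s-s'|^2).
\]
So Lemma \ref{L} applies to $\gamma\widetilde Y/b$ along any sequence on which $(h,d)$ converges, with $\lambda=1/(2s_0^{2H})$ and $\beta=H(1-H)/(2s_0^2)$. It gives, uniformly on $\mathcal N$,
\begin{equation}\label{Pi}
\Pi(h,d)\sim\mathcal K\,(N\gamma)^{1/H-1}\Psi(N\gamma),\qquad \mathcal K=\mathcal H_{2H}2^{-1/(2H)}\sqrt{\frac{2\pi}{H(1-H)}}.
\end{equation}

\step{Evaluation of \eqref{int}}
The function $\gamma$ is Lipschitz on $\mathcal N$, uniformly in $\delta$, and $\partial_h\gamma\to A(1-H)h^{-H}$ uniformly. Put $\theta=A^2(1-H)m^{1-2H}$ and $\Upsilon=-\ln(1-\Pi)$. By the log-concavity of Gaussian measures \cite{Bor74}, $\Upsilon$ is convex and nonincreasing in $h$.

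If $0<w=o(N^{-2})$, then \eqref{Pi} shows that the convex functions
\[
z\mapsto\Upsilon\big(m+zN^{-2},\pm(a+w)\big)/\Pi(m,\pm a)
\]
converge pointwise to $e^{-\theta z}$. Their difference quotients over intervals shrinking to $0$ therefore converge to $-\theta$. Hence the bracket in \eqref{int} is equivalent to $\theta N^2w\,\Pi(m,\pm a)$.

For all $w$ below a small constant $w_0$, convexity and \eqref{Pi} bound the bracket by
\[
N^2w\,\Upsilon\big(m-\tfrac w2-N^{-2},\pm(a+w)\big)\le\mathcal CN^2w\,e^{\mathcal CN^2w}\,\Pi(m,\pm a).
\]
The range $w>w_0$ contributes at most $\pk{|X(\delta)|>a+w_0}$, which is negligible. Now substitute $w=w'\delta^{2H}/(aN^2)$. The ratio $\varphi(\pm(a+w))/\varphi(\pm a)$ tends to $e^{-w'}$ and is at most $e^{-w'/2}$. By dominated convergence, \eqref{int} is equivalent to
\[
\frac{\theta\delta^{4H}}{a^2N^2}\,\varphi(\pm a)\,\Pi(m,\pm a).
\]
Inserting \eqref{Pi} gives $\Xi(u)e^{-N^2F(\pm a)}$, where
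\[
F(d)=\frac{(d+c\delta)^2}{2\delta^{2H}}+\frac{\gamma(m,d)^2}2.
\]
Thus $2F(d)$ is the minimum over $s$ of the Gaussian quadratic form of $(Y(s),B(\delta))$ at the point $(m+c(s+\delta/2),d+c\delta)$. The vector $(Y(s)-B(\delta)/2,\,Y(s)+B(\delta)/2)$ has the law of $(B(s),B(s+\delta))$. Hence $F(d)=\Theta_\delta(m-d/2,m+d/2)$, which proves \eqref{exact}.

\step{The ratio}
By \eqref{exact}, $\ln(U/D)=-N^2(F(a)-F(-a))+o(1)$. We expand the same quadratic form by conditioning on $Y(s)$ first. Put
\[
n(s)=m+c\Big(s+\frac\delta2\Big),\quad \widehat k=\frac k\delta,\quad g=c-\frac{\widehat kn}W,\quad \Lambda=\Big(1-\delta^{2-2H}\frac{\widehat k^2}W\Big)^{-1}.
\]
Then
\[
F(d)=\min_\Delta\Big(\frac{n^2}{2W}+\frac{(d+\delta g)^2\Lambda}{2\delta^{2H}}\Big)=\frac{d^2}{2\delta^{2H}}+\Phi_\delta(d\delta^{1-2H}),
\]
where $\Phi_\delta(z)=\min_\Delta(F_0+zF_1+z^2F_2)$ and
\[
F_0=\frac{n^2}{2W}+\frac{\delta^{2-2H}g^2\Lambda}2,\qquad F_1=g\Lambda,\qquad F_2=\frac{\widehat k^2\Lambda}{2W}.
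\]
As $\delta\to0$, we have $W\to s^{2H}$, $\widehat k\to Hs^{2H-1}$ and $\Lambda\to1$ in $C^\infty(\Delta)$. The limit of $F_0$ has a unique nondegenerate minimum inside $\Delta$. By the implicit function theorem, $\Phi_\delta$ converges in $C^4$ on a neighbourhood of $0$ to
\[
\Phi_0(z)=cz+\frac12\min_{s\in\Delta}\Big(\frac{m+cs}{s^H}-zHs^{H-1}\Big)^2.
\]
With $z=a\delta^{1-2H}$, Taylor's formula gives
\begin{equation}\label{odd}
F(a)-F(-a)=2z\Phi_\delta'(0)+\frac{z^3}3\big(\Phi_0'''(0)+o(1)\big).
\end{equation}

The linear term is negligible. Indeed, $\Phi_\delta'(0)=F_1(s_\delta)$, where $s_\delta$ minimizes $F_0$. The trapezoidal rule gives $W'/2=\widehat k+O(\delta^2)$, and so
\[
F_0'=\Big(\frac nW+o(1)\Big)g+O(\delta^2).
\]
Since $F_0'(s_\delta)=0$, we get $g(s_\delta)=O(\delta^2)$. Hence $\Phi_\delta'(0)=O(\delta^2)=o(z^2)$.

It remains to compute $\Phi_0'''(0)$. Put $\tau=H/(1-H)$, $\gamma_0=Am^{1-H}$ and $\zeta=cz/\gamma_0^2$. The substitution $s=t^*m\,w^{-1/(1-H)}$ gives
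\[
\Phi_0(z)=\gamma_0^2\Big(\zeta+\frac{\psi(\zeta)^2}2\Big),\qquad \psi(\zeta)=\min_w\big(G(w)-\zeta w\big),\qquad G(w)=(1-H)w^\tau+\frac Hw,
\]
where the minimum is taken near $w=1$. We have $G(1)=1$, $G'(1)=0$, $G''(1)=\tau$ and $G'''(1)=\tau(\tau-4)$. Differentiating the relations $G'(w)=\zeta$ and $\psi'=-w$, we obtain
\[
\psi(0)=1,\qquad \psi'(0)=-1,\qquad \psi''(0)=-1/\tau,\qquad \psi'''(0)=(\tau-4)/\tau^2.
\]
Consequently,
\[
\Phi_0'''(0)=\frac{c^3}{\gamma_0^4}\Big(\frac{\tau-4}{\tau^2}+\frac3\tau\Big)=\frac{4(2H-1)(1-H)c^3}{H^2\gamma_0^4}.
\]
Since $N^2z^3=a^3u^{4H-1}T^{3-6H}$, \eqref{ratio} follows from \eqref{odd}. \qed

\subsection{Proof of Corollary \ref{C1}}
We have $\pk{Q(0)\le b}>0$, because the law of $B$ charges every centered ball for the norm $\sup_s|f(s)|/(b+c|s|)$.

For any $a>0$ and large $u$, the event $\{Q(0)\le b\}$ is contained in $\{Q(0)\le u/(1+a)\}$. Apply Theorem \ref{T2}(i) at the level $u/(1+a)$ and let $a\to\infty$. Since $K_H(a)/(1+a)^2\to\sigma_H^{-2}$, this gives the upper bound.

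For the lower bound, take $\phi$ in {\bf H3} proportional to $(1-s)^\kappa\I(0\le s\le1)$, normalized so that $f(1)>1$. Then $f=0$ on $(-\infty,0]$ and $\|f\|^2=f(1)^2/\sigma_H^2$. With $v=T$, adding $f$ to $X_u$ leaves $Q(0)$ unchanged and makes $Q(T)>u$ with probability tending to $1$. Apply \eqref{CM} and let $f(1)\downarrow1$. \qed

\section{Appendix}
We use the following case of \cite[Thm D.3]{Pit96}. Let $\xi$ be a centered continuous stationary Gaussian process with covariance $\exp(-\lambda|t|^{2H})$, where $H\in(0,1)$. For $\lambda,\beta,\eta>0$,
\begin{equation}\label{Pit}
\pk{\max_{|t|\le\eta}\frac{\xi(t)}{1+\beta t^2}>x}\sim\mathcal H_{2H}\lambda^{1/(2H)}\sqrt{\frac\pi\beta}\,x^{1/H-1}\Psi(x),\qquad x\to\infty.
\end{equation}
The extension to families of processes below follows by a standard comparison argument.

\begin{lem}\label{L}
Let $Z_n$ be centered continuous Gaussian processes on a compact interval, with standard deviations $\sigma_n$ and correlation functions $r_n$. Assume the following.
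\begin{enumerate}[{\bf C1}:]
\item $\max\sigma_n=1$ and $\sigma_n\to\sigma$ in $C^2$. The limit has a unique maximum at an interior point $s_0$, and $\sigma''(s_0)=-2\beta<0$.
\item $\Var(Z_n(s)-Z_n(s'))\le\mathcal C|s-s'|^{2H}$.
\item $1-r_n(s,s')\sim\lambda|s-s'|^{2H}$ as $n\to\infty$ and $s,s'\to s_0$, where $\lambda>0$.
\end{enumerate}
If $x_n\to\infty$, then $\pk{\max Z_n>x_n}$ is equivalent to the right side of \eqref{Pit} at $x=x_n$.
\end{lem}

\begin{proof}
Let $s_n\to s_0$ maximize $\sigma_n$, and fix $0<\epsilon<\min(\lambda,\beta)$. There is $\eta>0$ such that, for large $n$ and $|t|,|t'|\le\eta$,
\begin{gather*}
1+(\beta-\epsilon)t^2\le1/\sigma_n(s_n+t)\le1+(\beta+\epsilon)t^2,\\
e^{-(\lambda+\epsilon)|t-t'|^{2H}}\le r_n(s_n+t,s_n+t')\le e^{-(\lambda-\epsilon)|t-t'|^{2H}}.
\end{gather*}
For $|s-s_n|\ge\eta$, the values $\sigma_n(s)$ stay away from $1$. By {\bf C2}, $\mathbb E\max Z_n$ is bounded. The Borell--TIS inequality shows that this range contributes $o(\Psi(x_n))$.

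On $|s-s_n|\le\eta$, Slepian's inequality bounds the probability above by the left side of \eqref{Pit} with parameters $(\lambda+\epsilon,\beta-\epsilon)$, and below by the same expression with parameters $(\lambda-\epsilon,\beta+\epsilon)$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Nor94} I. Norros, A storage model with self-similar input, \emph{Queueing Syst.} 16 (1994), 387--396.
\bibitem{Man07} M. Mandjes, \emph{Large Deviations for Gaussian Queues}, Wiley, 2007.
\bibitem{HP99} J. H\"usler and V. Piterbarg, Extremes of a certain class of Gaussian processes, \emph{Stochastic Process. Appl.} 83 (1999), 257--271.
\bibitem{Pit01} V. I. Piterbarg, Large deviations of a storage process with fractional Brownian motion as input, \emph{Extremes} 4 (2001), 147--164.
\bibitem{DK14} K. D\c{e}bicki and K. M. Kosi\'nski, On the infimum attained by the reflected fractional Brownian motion, \emph{Extremes} 17 (2014), 431--446.
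\bibitem{DKKM} K. D\c{e}bicki, K. K\c{e}pczy\'nski, N. Kriukov and M. Mandjes, Extremal behavior of a fractional Brownian motion driven queue over a random time interval, arXiv:2612.33391.
\bibitem{AG09} H. Awad and P. Glynn, Conditional limit theorems for regulated fractional Brownian motion, \emph{Ann. Appl. Probab.} 19 (2009), 2102--2136.
\bibitem{DEM09} K. D\c{e}bicki, A. Es-Saghouani and M. Mandjes, Transient characteristics of Gaussian queues, \emph{Queueing Syst.} 62 (2009), 383--409.
\bibitem{DHL} K. D\c{e}bicki, E. Hashorva and P. Liu, Sojourns of fractional Brownian motion queues: transient asymptotics, arXiv:2308.15662.
\bibitem{Nor99} I. Norros, Busy periods of fractional Brownian storage: a large deviations approach, \emph{Adv. Perform. Anal.} 2 (1999), 1--19.
\bibitem{MMNU} M. Mandjes, P. Mannersalo, I. Norros and M. van Uitert, Large deviations of infinite intersections of events in Gaussian processes, \emph{Stochastic Process. Appl.} 116 (2006), 1269--1293.
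\bibitem{GN96} G. Gripenberg and I. Norros, On the prediction of fractional Brownian motion, \emph{J. Appl. Probab.} 33 (1996), 400--410.
\bibitem{AMS14} R. J. Adler, E. Moldavskaya and G. Samorodnitsky, On the existence of paths between points in high level excursion sets of Gaussian random fields, \emph{Ann. Probab.} 42 (2014), 1020--1053.
\bibitem{Pic11} J. Picard, Representation formulae for the fractional Brownian motion, in \emph{S\'eminaire de Probabilit\'es XLIII}, Springer, 2011, 3--70.
\bibitem{DS89} J.-D. Deuschel and D. W. Stroock, \emph{Large Deviations}, Academic Press, 1989.
\bibitem{Bor74} C. Borell, Convex measures on locally convex spaces, \emph{Ark. Mat.} 12 (1974), 239--252.
\bibitem{Pit96} V. I. Piterbarg, \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}, American Mathematical Society, 1996.
\end{thebibliography}

\end{document}
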